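# THE FRONT-DOOR FORMULA BY ROTATION OF DISTURBANCES

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

When a hidden factor influences both a treatment X and a response Y, the effect of the treatment can sometimes be recovered from a variable Z that transmits it. Suppose that X, Z and Y are discrete and are generated by

$$X=f(U),\qquad Z=g(X,\epsilon),\qquad Y=h(Z,U), \tag{1}$$

where U and $\epsilon$ are independent unobserved disturbances, and suppose that $P(x,z)>0$ for all $x,z$. Theorem 3.3 of [Pearl, 1993] asserts that the distribution of Y when X is forced to equal $x$ is

$$P^*(y|x)=\sum_z P(z|x)\sum_{x'}P(y|x',z)P(x'). \tag{2}$$

This is now called the front-door formula. Pearl obtained it by summing over U and then removing U with the help of two conditional independence relations. The later proofs are mainly of two kinds, and both kinds pass through intermediate identification problems.

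1. Some identify the effect of X on Z, then the effect of Z on Y, and then show that the two effects compose. This has been done with the do-calculus [Pearl, 1995, Javidian & Valtorta, 2018] and, more briefly, with counterfactual variables [Galles & Pearl, 1998, Pearl, 2009, Section 7.3.2].

2. Others split the distribution under intervention into factors and recover each factor from the data. The factors may belong to the two disturbances [Tian & Pearl, 2002, Jacobs et al, 2019], or they may come from the chain rule on a single-world intervention graph [Bartels, 2026].

We give a proof of Eq. (2), under the assumptions just stated, in which no intermediate effect or factor has to be identified.

The idea can already be seen with two pairs of events. If $A_1,A_2$ are conditions on U and $E_1,E_2$ are conditions on $\epsilon$, then

$$P(A_1,E_1)\,P(A_2,E_2)=P(A_1,E_2)\,P(A_2,E_1),$$

because each side is the product of the same four numbers. We need not know any of these numbers. With three suitable pairs in place of two, this rearrangement is the front-door formula, term by term.

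The resulting proof has two features:

1. It consists of one identity, followed by a division and a sum.
2. It needs only the definition of independence and the additivity of probability. It uses no conditional independence, no graph and no summation over a hidden variable.

Section 2 shows the identity in an example. The proof is in Section 3, which can be read on its own.

## 2 An Example: Three People Trade Environments

We borrow the setting of [Pearl, 1993], in which X is smoking, Z is tar in the lungs and Y is cancer. Think of U as a person's genotype and of $\epsilon$ as that person's environment. Three people are drawn independently, and we observe that

> Ann is a smoker with tar. Bob is a non-smoker with tar and cancer. Carol is a non-smoker.

Let each keep his or her genotype, and pass the environments around: Ann's to Bob, Bob's to Carol, and Carol's to Ann.

Ann receives an environment about which we know nothing. Bob receives one that produces tar in a smoker, and his genotype is one in which tar leads to cancer. Carol receives one that produces tar in a non-smoker. Hence, after the trade,

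> Ann is a smoker. Bob is a non-smoker *who would have tar and cancer if made to smoke*. Carol is a non-smoker with tar.

Conversely, if the second description holds and the environments are handed back, the first one holds. Since environments are independent of genotypes, the trade preserves probabilities, and the two descriptions are equally likely. Five of their six clauses can be checked by observation, so the data determine the probability of the sixth.

## 3 Non-parametric Derivation

Let X, Z and Y be discrete variables obeying Eq. (1), with U and $\epsilon$ independent and with every pair of values of $(X,Z)$ having positive probability.[^1] Fix a treatment value $x$. Replacing the first equation by this constant yields the mediator and response

$$Z^*=g(x,\epsilon),\qquad Y^*=h(Z^*,U), \tag{3}$$

and the causal effect is, by definition, $P^*(y|x)=P(Y^*=y)$. The letter X continues to denote $f(U)$.

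**Proof of Eq. (2).** Fix $x',z,y$. Table 1 pairs three conditions on U with three conditions on $\epsilon$. It then pairs them again, with the conditions on $\epsilon$ rotated down by one row. The resulting events are read off Eqs. (1) and (3) by substitution.

| Condition on U | Condition on $\epsilon$ | Event | Rotated condition | Event after rotation |
|---|---|---|---|---|
| $f(U)=x$ | $g(x,\epsilon)=z$ | $X=x,\ Z=z$ | none | $X=x$ |
| $f(U)=x',\ h(z,U)=y$ | $g(x',\epsilon)=z$ | $X=x',\ Z=z,\ Y=y$ | $g(x,\epsilon)=z$ | $X=x',\ Z^*=z,\ Y^*=y$ |
| $f(U)=x'$ | none | $X=x'$ | $g(x',\epsilon)=z$ | $X=x',\ Z=z$ |

Table 1

By independence, the probabilities of the three events in either column multiply to the same number, the product of the probabilities of the six conditions. Thus

$$P(x,z)\,P(x',z,y)\,P(x')=P(x)\,P(X=x',Z^*=z,Y^*=y)\,P(x',z). \tag{4}$$

Dividing by $P(x)P(x',z)$ and summing over $x'$ and $z$ gives

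$$\sum_{z,x'}P(z|x)\,P(y|x',z)\,P(x')=P(Y^*=y).\qquad\blacksquare$$

In the terminology of [Pearl, 1993], we have proved the following.

**Definition 3.1** *Call Z a* **mediating instrument** *for (X, Y) when Eq. (1) holds with U independent of $\epsilon$, and $P(x,z)>0$ for all values $x,z$.*

**Theorem 3.2** (Pearl) *Let X, Z and Y be discrete, with Z a mediating instrument for (X, Y). Then, for all $x$ and $y$,*

$$P^*(y|x)=\sum_z P(z|x)\sum_{x'}P(y|x',z)P(x').$$

This is the whole of Pearl's Theorem 3.3. The result is often quoted today in the graphical form of [Pearl, 1995], so we add a short deduction of that form.

A *back-door path* is a path whose first edge points into its first node. A *collider* on a path is an interior node at which two arrowheads meet. From the definition of blocking we need only this: a path with no collider and no interior node in a set S is not blocked by S.

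**Corollary 3.3** (Pearl) *Let each node of a finite directed acyclic graph, observed or not, be a function of its parents and its own disturbance, the disturbances being mutually independent. Let X, Z and Y be disjoint sets of discrete nodes with $P(x,z)>0$ for all $x,z$. Then Eq. (2) holds provided that*

*(i) every directed path from X to Y meets Z;*

*(ii) every back-door path from X to Z is blocked by the empty set;*

*(iii) every back-door path from Z to Y is blocked by X.*

**Proof.** Allowing paths of length zero, let

- $N_X$ be the set of nodes with a directed path to X,
- $N_Z$ be the set of nodes with a directed path to Z that contains no node of X,
- $N_Y$ be the set of nodes with a directed path to Y that contains no node of Z.

The set X is disjoint from $N_Z$ by definition, and from $N_Y$ by (i).

Suppose that $N_Z$ meets $N_X$, and let V be their last common node in a topological order. One directed path runs from V to Z within $N_Z$, and another runs from V to X within $N_X$. They share only V, so together they form a path without colliders. Since $V\notin X$, this is a back-door path from X to Z, contrary to (ii).

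If $N_Z$ meets $N_Y$, the same construction gives a path from Z to Y without colliders and without nodes of X. Now $V\notin Z$, so it is a back-door path, contrary to (iii). Hence $N_Z$ is disjoint from $N_X\cup N_Y$.

Let $\epsilon$ consist of the disturbances of $N_Z$, and U of all the others. Then U and $\epsilon$ are independent. The parents of nodes in $N_X$, $N_Z$ and $N_Y$ lie in $N_X$, $N_Z\cup X$ and $N_Y\cup Z$ respectively, so successive substitution gives Eq. (1). Forcing $X=x$ alters no equation in $N_Z\cup N_Y$, so the same substitution gives Eq. (3). Theorem 3.2 now applies. $\blacksquare$

## 4 The Trade Revisited

The two descriptions in Section 2 are the two columns of events in Table 1, with $x=1$, $x'=0$ and $z=y=1$. Let $q$ be the probability of being a non-smoker who would have tar and cancer if made to smoke. For the deliberately artificial data of [Pearl, 1993, Table 1], Eq. (4) reads

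$$.475\times .00125\times .5=.5\times q\times .025,$$

so $q=.02375$. The other choices $(x',z)=(0,0),(1,0),(1,1)$ give $.0025$, $.0225$ and $.40375$. These four groups partition the people who would have cancer if made to smoke, and therefore

$$P^*(Y=1|X=1)=.02375+.0025+.0225+.40375=.4525,$$

in agreement with Pearl's value. Each term of the front-door formula is thus the size of a definite part of the population.

## 5 Discussion

The closest earlier argument is the factorization of [Tian & Pearl, 2002], given a diagrammatic form in [Jacobs et al, 2019]. For the model of Eq. (1), it says that the observed and the interventional distributions each split into a factor for U and a factor for $\epsilon$. The middle row of Table 1 is that observation, and the credit for it is theirs. The idea of obtaining polynomial relations by permuting independent copies of hidden variables comes from the inflation technique [Wolfe et al, 2019]. It is also known that this model identifies the joint distribution of X and $Y^*$ [Shpitser & Pearl, 2009]. The proof of Corollary 3.3 uses the standard translation of a graph into independence among disturbances [Pearl, 1995]; for other reductions to the three-variable model, see [Mao & Little, 2025].

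What we add is the rotation in Table 1, which we have not seen used to prove the formula. The following comparison lists what each proof establishes before its final summation.

| Proof | Intermediate results |
|---|---|
| [Pearl, 1993] | Two conditional independences, and expansions of the causal effect and of $P(y\mid x,z)$ over U |
| Do-calculus | Soundness of the rules, and five applications of them |
| Counterfactual | The effect of X on Z, the effect of Z on Y, and their composition |
| [Bartels, 2026] | Three independence statements, and the identification of three factors |
| Factorization | The factorization, and the recovery of each of its two factors from the data |
| Section 3 | Eq. (4) |

Table 2

The best of the earlier proofs are already short when specialized to Eq. (1), so the saving in lines is modest. The gain is that the recovery stage disappears. We never show, for instance, that $P(Z^*=z)=P(z|x)$, a step that appears in some form in every other proof in Table 2. The unknown probabilities occur equally on both sides of Eq. (4), and so none of them has to be evaluated.

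The argument also shows where each assumption is used. The structural equations fill in Table 1, independence gives Eq. (4), and positivity is needed only for the final division.

[^1]: As in Pearl's theorem, the observed variables are discrete. They may be vectors and may take countably many values. The disturbances need not be discrete, and $f,g,h$ may be any measurable functions.
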